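# Minimax-Optimal Estimation of Increasing Failure Rate Distributions from Noisy Quantile Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operational data often reveal only whether each of $N$ independent draws falls below one of $k$ preset thresholds. Chan, Chen, Fernandes, and Maaz (2026) compute the maximum likelihood estimator of an increasing failure rate (IFR) distribution from such data. Optimized over $k$, their sup-norm bounds have order $N^{-1/4}$ for bounded densities and $N^{-1/3}$ under second-order smoothness. We prove that the same estimator attains $N^{-1/3}$ and $(\ln N/N)^{2/5}$, respectively, over the entire support, and that no estimator or offline design has a better rate. More generally, we determine the minimax rate up to constants for every Hölder exponent in $(1/2,2]$. The estimator attains all these rates without tuning on any sufficiently fine uniform grid, even with one observation per threshold. For arbitrary designs, we replace the factor $k$ in the existing stochastic error bound by $\ln k$.

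**Keywords:** maximum likelihood estimation, current status data, increasing failure rate, minimax rates, experimental design

## 1. Introduction

A decision-maker who learns a cumulative distribution function (cdf) from yes-or-no responses needs to know how accurate the fitted curve is and where the responses should be collected. Two settings show how these questions arise.

**Example 1 (Revenue Management).** A seller can run a price test on $N$ visitors, recording only who buys. Posting few prices measures demand precisely at those prices but leaves wide gaps between them. Posting many closes the gaps but makes each measurement noisy.

**Example 2 (Reliability).** An operator checks each unit once and records whether it has failed. Because visits follow a service route, almost every unit is seen at a different age. No single age provides a usable failure proportion.

Chan et al. (2026) call such observations *noisy quantile data* and the thresholds *knots*. They show that the IFR-constrained maximum likelihood estimator can be computed by convex optimization. Their main guarantee (their Theorem 2, with its companion Corollary 1) bounds the sup-norm error by an approximation term plus a stochastic term of order $\sqrt{k/\underline n}$, where $\underline n$ is the smallest sample size at a knot. That bound favors very few prices in Example 1 and is uninformative in Example 2.

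We determine the true worst-case order of the error. The table compares the guarantees for equally spaced knots with equal sample sizes.

| Ground truth | Chan et al. (2026), best $k$ | This paper (optimal) | Valid for every |
|---|---|---|---|
| Bounded density | $N^{-1/4}$ | $N^{-1/3}$ | $k\gtrsim N^{1/3}$ |
| Their second-order conditions | $N^{-1/3}$ | $(\ln N/N)^{2/5}$ | $k\gtrsim (N/\ln N)^{1/5}$ |
| Any Lipschitz density | $N^{-1/4}$ | $(\ln N/N)^{2/5}$ | $k\gtrsim (N/\ln N)^{2/5}$ |

The paper makes four contributions.

1. *Arbitrary Designs.* At every knot, the fitted value satisfies the usual uniform Hoeffding bound for raw proportions, up to a constant. We also give a full-support bound that pools neighboring knots (Sections 4.1 and 4.2).
2. *Sharp Rates.* For Hölder exponent $\beta\in(1,2]$, the estimator attains $(\ln N/N)^{\beta/(2\beta+1)}$. For every $\beta\in(1/2,1]$, it attains $N^{-1/3}$ with no logarithmic factor (Section 4.2).
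3. *Lower Bounds.* These rates are optimal over all estimators and offline designs. For $\beta=2$, they are also optimal over sequential designs (Section 4.3).
4. *Data Collection.* We identify how many knots are needed and show that using more never worsens the rate (Section 4.4).

### 1.1. Related Literature

We build on work in (i) uniform estimation under shape constraints and (ii) the design of queries.

**Uniform Estimation under Shape Constraints.** Chu et al. (2026) study log-concave cdfs, the mirror image of the IFR class, under interval censoring. Their rates are asymptotic and in Hellinger distance. The closest sup-norm results are those of Dümbgen et al. (2004) for concave least squares, including current status data with a concave cdf, and of Dümbgen and Rufibach (2009) for log-concave densities. Both obtain the asymptotic rate $(\ln N/N)^{\beta/(2\beta+1)}$ on interior intervals for $\beta\in[1,2]$. Wang and Shen (2013) and Lebair et al. (2017) establish optimal sup-norm rates in smooth convex regression using spline estimators.

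Our Lemma 1 adapts the piecewise-linear "caricatures" of Dümbgen et al. (2004) and Dümbgen and Rufibach (2009), and our Lemma 3 is a local form of a convexity inequality they use. Our results go further in three respects. They hold in finite samples up to both endpoints, where the information in an observation degenerates. They allow arbitrary designs. They also remove the logarithm at $\beta=1$ and retain the rate $N^{-1/3}$ for all $\beta>1/2$.

**Design of Queries.** For convex regression, Simchowitz et al. (2018) show that a kink limits passive designs to the rate $N^{-1/3}$, and that simultaneous testing costs a logarithm even with adaptive sampling. Our lower bounds apply both ideas to IFR cdfs. Like them, we follow Cai et al. (2013) in letting local curvature set the scale of the analysis. Paes Leme et al. (2023) show that $\tilde\Theta(\varepsilon^{-5/2})$ adaptive pricing queries are necessary and sufficient to learn a regular distribution within Lévy distance $\varepsilon$.

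**This paper.** To our knowledge, we give the first sup-norm upper and lower bounds for IFR estimation from threshold data that match up to constants. The upper bounds concern the unmodified maximum likelihood estimator.

## 2. Problem Definition

We use the model of Chan et al. (2026), with the support rescaled to $[0,1]$. The unknown cdf $F_0$ has a density $f_0$ and satisfies $0<F_0<1$ on $(0,1)$. Write $S=1-F_0$ and $H=-\ln S$. The IFR property means that $H$ is convex. Its right derivative $\lambda$ is the failure rate.

The knots are $x_1<\dots<x_k$ in $(0,1)$, and we set $x_0=0$ and $x_{k+1}=1$. We observe independent counts $y_i\sim\mathrm{Binomial}(n_i,p_i)$, where $n_i\ge1$ and $p_i=F_0(x_i)$. Let
$$N=\sum_i n_i,\qquad \underline n=\min_i n_i,\qquad \Delta=\max_{0\le i\le k}(x_{i+1}-x_i).$$
The design is *uniform* if $x_i=i/(k+1)$ and $n_i=n$ for all $i$.

The estimator $\hat F$ is any solution of
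$$\max_F\ \sum_{i=1}^k\Big(y_i\ln F(x_i)+(n_i-y_i)\ln(1-F(x_i))\Big)\tag{1}$$
over absolutely continuous cdfs on $[0,1]$ with $1-F$ log-concave, where $0\ln0=0$. Chan et al. (2026, Theorem 1) prove that a solution always exists and that their Algorithm 1 returns one. Our bounds hold simultaneously for all solutions.

For $\beta\in(1/2,2]$ and $L\ge1$, let $\mathcal F(\beta,L)$ consist of the cdfs $F_0$ above such that, for all $x,x'\in[0,1]$,
$$|F_0(x)-F_0(x')|\le L|x-x'|^\beta\quad\text{if }\beta\le1,\qquad |f_0(x)-f_0(x')|\le L|x-x'|^{\beta-1}\quad\text{if }\beta>1.$$
Set $b_0=0$ if $\beta\le1$ and $b_0=f_0(1)$ if $\beta>1$. Since $f_0$ integrates to one, $b_0\le1+L$. We write $\|\cdot\|$ for the sup-norm on $[0,1]$.

**Remark 1 (Relation to Earlier Conditions).** A bounded density corresponds to $\beta=1$. The second-order regime of Chan et al. requires $H\in C^2[0,1)$ and $SH''\le M_0$ for some $M_0$. Then $(\lambda^2)'\le2M_0(e^H)'$, so $S\lambda^2\le\lambda(0)^2+2M_0$. Hence $f_0'=SH''-S\lambda^2$ is bounded, and $f_0^2=S\cdot S\lambda^2$ tends to zero at $1$. Their regime is therefore contained in the case $\beta=2$, $b_0=0$. Allowing $b_0>0$ adds, for example, the uniform and truncated normal distributions.

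## 3. A Local Likelihood Framework

The factor $k$ in the existing bound comes from comparing likelihoods over all knots at once. We instead show that a local error can be detected by a perturbation with at most three linear pieces.

Let $\hat H=-\ln(1-\hat F)$, which may be infinite, and let $d=\hat H-H$ on $[0,1)$. Write $S_i=S(x_i)$. As a function of the cumulative failure rate $t$, knot $i$ contributes the concave term
$$\ell_i(t)=y_i\ln(1-e^{-t})-(n_i-y_i)t$$
to (1). Its score at the fit is
$$r_i=\ell_i'(\hat H(x_i))=y_i/\hat F(x_i)-n_i,\qquad\text{with }0/0=0.$$

We use four definitions.

- A *block* $J$ is a set of consecutive knots, and $n_J$ is its total sample size.
- A *strip* is a vector $s\in\mathbb R^k$ that is affine in $x_i$ on a block and zero elsewhere.
- A vector $s$ is *dominated* if, for every $i$, $s_i\le1$ and $s_i$ lies between $0$ and $d(x_i)$.
- A block is *$\eta$-fitted* if it contains a knot with $d<\eta$ and a knot with $d>-\eta$.

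**Lemma 1 (Local Perturbations).** *Let $J$ be a block and $0<\eta\le1$.*

*(a) Suppose $d\ge\eta$ on $J$, and let $J'\subseteq J$ be a block. There are a block $I\supseteq J$ and a dominated vector $s$, zero outside $I$, such that $\langle s,r\rangle\ge0$ and $s=\eta$ on $J'$. This vector is affine from the first knot of $I$ to the first knot of $J'$, and from the last knot of $J'$ to the last knot of $I$.*

*(b) Suppose $d\le-\eta$ on $J$. There is a dominated strip $s$ such that $\langle s,r\rangle\ge0$ and $s\le-\eta$ on a block $J'\subseteq J$ with $n_{J'}\ge n_J/6$.*

The next lemma shows that such perturbations carry little information, as measured by
$$V(s)=\sum_{i=1}^k\frac{n_iS_is_i^2}{p_i+|s_i|}.$$

**Lemma 2 (Uniform Score Bound).** *There are absolute constants $C_0,c_0>0$ with the following property. For each $\delta\in(0,1)$, there is an event $\mathcal E_\delta$ of probability at least $1-\delta$ on which every dominated strip satisfies*
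$$\langle s,r\rangle\le C_0\ln(2k/\delta)-c_0V(s).$$

Together, the lemmas prevent the fit from staying far from the truth throughout a well-sampled block.

**Corollary 1 (Block Bound).** *There is an absolute constant $C_1$ such that, on $\mathcal E_\delta$, a block $J$ is $\eta$-fitted whenever $0<\eta\le1$ and*
$$n_J\,\eta^2\min_{x_i\in J}\frac{S_i}{p_i+\eta}\ge C_1\ln(2k/\delta).$$

All proofs appear in the electronic companion.

## 4. Theoretical Guarantees

We bound the error at the knots, extend the bound to the full support, and prove matching lower bounds. We then turn to data collection.

### 4.1. Knotwise Estimation Error

The first result needs no smoothness and no condition on the design.

**Proposition 1 (Knotwise Error).** *There is an absolute constant $C$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\hat F(x_i)-F_0(x_i)|\le C\sqrt{\frac{\ln(2k/\delta)}{n_i}}\qquad\text{for all }i=1,\dots,k.$$

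Randomness enters Corollary 1 and Theorem 2 of Chan et al. only through the largest knotwise error. Both results therefore hold, under their original hypotheses, with the knotwise term replaced by $C\sqrt{\ln(2k/\delta)/\underline n}$.

### 4.2. Full-Support Error

Fix a width $h>0$ and a point $x\in[0,1)$, and let $\iota=\lfloor x/h\rfloor$. The *window* of $x$ is
$$W_h(x)=[(\iota-1)_+h,\ (\iota+4)h]\subseteq[x-2h,\ x+4h].$$
Its *test cells* are the intervals $(ih,(i+1)h]$ with $i\in\{\iota-1,\iota+1,\iota+3\}$ and $i\ge0$. We identify a cell with the block of knots it contains. For $W=[a,b]\subset[0,1)$, we measure the curvature of $H$ by
$$\Gamma(W)=(b-a)(\lambda(b)-\lambda(a)).$$

**Lemma 3 (From Blocks to Points).** *Suppose that $W_h(x)\subset[0,1)$, that $\Gamma(W_h(x))\le\eta\le1$, and that every test cell of $x$ is $\eta$-fitted. Then $|\hat F(x)-F_0(x)|\le C\eta S(x)$ for an absolute constant $C$.*

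**Lemma 4 (Failure-Rate Regularity).** *Let $F_0\in\mathcal F(\beta,L)$ and $A(\sigma)=b_0/\sigma+(L/\sigma)^{1/\beta}$. Then $\lambda(x)\le4A(S(x))$ on $[0,1)$. Moreover, there are absolute constants $c,C>0$ such that, if $\sigma=S(x)$ and $hA(\sigma)\le c$, then $W_h(x)\subset[0,1)$, $S\ge\sigma/2$ on $W_h(x)$, and*
$$\sigma\,\Gamma(W_h(x))\le C\big(Lh^\beta+b_0^2h^2/\sigma\big).$$

Let $m(h)$ be the smallest number of observations in any interval $(w,w+h]\subset(0,1)$.

**Theorem 1 (Arbitrary Designs).** *There is an absolute constant $C$ such that, for every $F_0\in\mathcal F(\beta,L)$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat F-F_0\|\le C\inf_{\Delta\le h<1}\left\{\sqrt{\frac{\ln(2k/\delta)}{m(h)}}+Lh^\beta+b_0h\right\}.$$

Since $m(\Delta)\ge\underline n$, the choice $h=\Delta$ gives a bound of the form considered by Chan et al., without their multiplicative survival decay ratio. Larger widths pool knots, so the theorem remains informative when every $n_i$ equals one.

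Our main result lets the width vary with $x$. Define
$$\rho_N=\begin{cases}N^{-1/3},&1/2<\beta\le1,\\[2pt](\ln(eN)/N)^{\beta/(2\beta+1)},&1<\beta\le2.\end{cases}$$

**Theorem 2 (Sharp Error Bound).** *Let $F_0\in\mathcal F(\beta,L)$, and consider a uniform design with any $k,n\ge1$. There is a constant $C$, depending only on $\beta$ and $L$, such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\hat F-F_0\|\le C\begin{cases}\left(\dfrac{\ln(2/\delta)}{N}\right)^{1/3}+k^{-\beta},&1/2<\beta\le1,\\[12pt]\left(\dfrac{\ln(2k/\delta)}{N}\right)^{\beta/(2\beta+1)}+k^{-\beta}+\dfrac{b_0}{k},&1<\beta\le2.\end{cases}$$
*In both cases, $\mathbb E\|\hat F-F_0\|\le C(\rho_N+k^{-\beta}+b_0/k)$.*

Two features explain the first case. A monotone failure rate can rise sharply in only a few places, which removes the logarithm. Also, an IFR cdf in this class can be very steep only where survival is small, and the responses there have small variance. When $\beta>1/2$, the reduced variance outweighs the steepness.

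### 4.3. Lower Bounds

An *offline* design fixes all knots and sample sizes in advance. A *sequential* design may choose each threshold using earlier responses and independent randomization.

**Theorem 3 (Lower Bounds).** *Let $L\ge3$. For an estimator $\tilde F$ based on $N$ observations, let $\mathcal R$ be the supremum of $\mathbb E\|\tilde F-F_0\|$ over all $F_0\in\mathcal F(\beta,L)$ with $b_0=0$. There is a constant $c>0$, depending only on $\beta$, such that every estimator satisfies:*

*(a) $\mathcal R\ge c\rho_N$ under every offline design;*

*(b) $\mathcal R\ge ck^{-\beta}$ under every offline design with $k$ knots, if $\beta\ge1$;*

*(c) $\mathcal R\ge c\rho_N$ under every sequential design, if $\beta=2$.*

Theorem 2 with $k=N$ and Theorem 3(a) show that the offline minimax risk over $\mathcal F(\beta,L)$ has order exactly $\rho_N$. When $\beta\ge1$ and $b_0=0$, the bounds also match for each number of knots $k$ dividing $N$: the minimax risk has order $\rho_N+k^{-\beta}$.

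### 4.4. Offline Data Collection Design

The theorems support three guidelines.

(a) **Use a uniform design.** It attains the optimal worst-case rate among all offline designs.

(b) **Use enough knots.** The optimal rate requires $k\gtrsim N^{1/3}$ for bounded densities and $k\gtrsim(N/\ln N)^{1/5}$ when $\beta=2$ and $b_0=0$, and these orders suffice. The choices $N^{1/4}$ and $N^{1/6}$ suggested by the earlier bounds are too small for any estimator.

(c) **When smoothness is unknown, prefer more knots.** Any $k\ge N^{2/5}$ is rate-optimal for all $\beta\in[1,2]$ at once, and any $k\ge N^{2/3}$ for all $\beta\in(1/2,2]$. This agrees with the plateau that Chan et al. observe numerically as $k$ grows.

Chan et al. also ask about adaptive data collection. By Theorem 3(c), it cannot improve the worst-case rate for Lipschitz densities.

## 5. Conclusion

The IFR maximum likelihood estimator is minimax rate-optimal in sup-norm over the full support for every Hölder exponent in $(1/2,2]$. It needs no smoothing, boundary correction, or knowledge of the exponent.

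Several questions remain. Our constants are not optimized, so the explicit bounds of Chan et al. may be numerically smaller for moderate $k$. We have not determined the rates for $\beta\le1/2$. Finally, Lemma 1 relies on convexity, and weaker properties such as new better than used would require different perturbations.

---

# Electronic Companion

Positive constants $c$ and $C$ may change from line to line. They are absolute unless stated otherwise.

## EC.1. Proofs for Section 3

### Proof of Lemma 1 (Local Perturbations)

*Optimality condition.* Let $q$ be the last index with $y_q<n_q$, or $q=0$ if there is none. Call a finite vector $(t_0,\dots,t_q)$ *feasible* if $t_0=0$ and its successive slopes over $x_0,\dots,x_q$ are nonnegative and nondecreasing.

Every feasible vector extends to the cumulative failure rate of a cdf allowed in (1) that equals one from $x_{q+1}$ onward. As in Chan et al., interpolate linearly and append $t_q-\alpha\ln\frac{x_{q+1}-x}{x_{q+1}-x_q}$ with $\alpha>0$ large. The terms of (1) with $i>q$ are nonpositive and vanish only if $F(x_i)=1$. It follows that $\hat F(x_i)=1$ and $r_i=0$ for $i>q$, and that $(\hat H(x_i))_{i\le q}$ maximizes $\sum_{i\le q}\ell_i$ over feasible vectors.

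Let $\bar H$ be the linear interpolant of this maximizer on $[0,x_q]$, extended by zero to the left of $0$. Put $\bar d=\bar H-H$ on $[0,x_q]$. For $0\le i\le k$, call $x_i$ a *vertex* if $i\ge q$ or the slope of $\bar H$ jumps at $x_i$. Then $\bar d$ is concave on any subinterval of $[0,x_q]$ with no interior vertex.

Extend $s\in\mathbb R^k$ by zero on $(-\infty,0]$ and interpolate linearly. Call $s$ *admissible* if its slope does not increase at any non-vertex. In that case $\bar H-\theta s$ is feasible for small $\theta>0$, and the one-sided derivative at $\theta=0$ gives $\langle s,r\rangle\ge0$. This includes knots with $\hat F(x_i)=0$, where $y_i=0$ and $\ell_i$ is linear. The slope condition holds automatically at a point where $s=0$ and both neighbors have $s\le0$.

*Part (a).* Let $u_1\le u_2$ be the end knots of $J$, and $e_1\le e_2$ those of $J'$. Set $s=\eta$ on $J'$.

We first extend $s$ to the right. If $u_2\ge x_q$, set $b=u_2$ and $s=\eta$ on $[e_2,b]$. Otherwise, let $b$ be the first vertex after $u_2$. Let $z=b$ if $\bar d(b)\ge0$, and let $z$ be the zero of $\bar d$ in $(u_2,b)$ if not. Define
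$$s(x)=\eta\,\frac{z-x}{z-e_2},\qquad x\in[e_2,b].$$
Then $s(b)\le0$, and $0\le s\le\eta\le d$ at the knots in $[e_2,u_2]$. Concavity of $\bar d$ on $[u_2,b]$ gives
$$\bar d(x)\ge\eta\frac{z-x}{z-u_2}\ge s(x)\ge0\ \text{ on }[u_2,z],\qquad \bar d(x)\le\eta\frac{z-x}{z-u_2}\le s(x)\le0\ \text{ on }(z,b].$$

We next extend $s$ to the left. If $u_1>x_q$, set $a=u_1$ and $s=\eta$ on $[a,e_1]$. Otherwise $\bar H(u_1)>0$, so there is a last vertex $a<u_1$, and we use the mirror image of the preceding construction on $[a,e_1]$. If $a=0$, then $\bar d(a)=0$ and the construction gives $s(0)=0$.

Set $s=0$ at all other knots, and let $I$ consist of the knots in $[a,b]$. The vector $s$ is dominated. It is concave on $[a,b]$, and $a$ and $b$ are vertices. Every non-vertex outside $[a,b]$ has $s=0$ and neighbors with $s\le0$. Hence $s$ is admissible.

*Part (b).* Let $J_0$ run from the first to the last vertex in $J$, with $J_0$ empty if there is none. If $n_{J_0}\ge n_J/3$, then $s=-\eta\mathbf 1_{J_0}$ is admissible and has the required properties.

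Otherwise, $J$ contains a vertex-free block $J_1$ with $n_{J_1}\ge n_J/3$. Let $b$ be the first vertex after $J_1$. Let $a$ be the last vertex before $J_1$, or $0$ if there is none. Choose a knot $z\in J_1$ such that each side of $z$, including $z$ itself, carries at least $n_{J_1}/2$ of the observations in $J_1$. Let $\tau$ be a supporting line of $\bar d$ at $z$, so that $\tau\ge\bar d$ on $[a,b]$ and $\tau(z)\le-\eta$.

Set $s=\min\{\tau,0\}$ at the knots in $[a,b]$, and $s=0$ at the others. If $a=0$, this agrees with $s(0)=0$ because $\tau(0)\ge0$. The vector $s$ is a dominated strip. It is nonpositive everywhere and concave on $[a,b]$, hence admissible. Finally, $s\le-\eta$ on at least one side of $z$ within $J_1$. ∎

### Proof of Lemma 2 (Uniform Score Bound)

*Reduction to finitely many directions.* Call a vector *elementary* if, up to sign, it is a unit vector or has entries $(x_i-a)\mathbf 1\{a\le x_i\le b\}$ or $(b-x_i)\mathbf 1\{a\le x_i\le b\}$ for knots $a<b$. There are at most $2k^2$ elementary vectors.

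A strip splits into at most two strips of constant sign with disjoint supports. Each of these is a sum of at most two positive multiples of elementary vectors of that sign. A dominated strip $s$ is therefore a sum of at most four dominated multiples $s^{(j)}$, and $V(s)\le2\sum_jV(s^{(j)})$. It suffices to prove the lemma for $s=\alpha\phi$, with $\alpha>0$ and $\phi$ elementary.

*Likelihood ratios in one direction.* We use the classical control of likelihood ratios by Hellinger distance (see van de Geer 2000). Fix $\phi$. Let $\mathcal M$ be the set of $\mu\in\{2^j:j\in\mathbb Z\}$ such that $-H(x_i)/2\le\mu\phi_i\le1$ for all $i$. For $\mu\in\mathcal M$, put
$$G_\mu=\sum_i\big[\ell_i(H(x_i)+\mu\phi_i)-\ell_i(H(x_i))\big],\qquad D_\mu=-\mathbb EG_\mu>0.$$
As a function of a real argument $\mu$, $D_\mu$ is convex and vanishes at zero. It thus at least doubles from one element of $\mathcal M$ to the next.

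Write $t=\mu\phi_i$ and $Q=1-S_ie^{-t}$, and let $\chi_i=(\sqrt{p_i}-\sqrt Q)^2+(\sqrt{S_i}-\sqrt{1-Q})^2$. Then
$$\chi_i\ge\frac{(Q-p_i)^2}{(Q+p_i)(2-Q-p_i)}=\frac{S_i(1-e^{-t})^2}{(Q+p_i)(1+e^{-t})}\ge\frac{S_it^2}{16(p_i+|t|)}.$$
The last step uses $Q\le p_i+|t|$ and $(1-e^{-t})^2/(1+e^{-t})\ge t^2/8$ for $t\le1$.

The ratios $p_i/Q$ and $S_i/(1-Q)$ are at most $2$ and $e$, respectively. On $[0,e]$ we have $(\sqrt w-1)^2\le w\ln w-w+1\le C(\sqrt w-1)^2$. Since $D_\mu$ is a Kullback–Leibler divergence, this gives $\sum_in_i\chi_i\le D_\mu\le C\sum_in_i\chi_i$. Hence, for an absolute $c_1\in(0,1]$,
$$D_\mu\ge V(\mu\phi)/16,\qquad \mathbb Ee^{G_\mu/2}=\prod_i(1-\chi_i/2)^{n_i}\le e^{-c_1D_\mu}.$$

Let $z\ge3$, and consider the event $G_\mu>z-c_1D_\mu$.

- If $D_\mu\ge1$, Markov's inequality bounds its probability by $e^{-z/2-c_1D_\mu/2}$.
- If $D_\mu<1$, the event implies $G_\mu>z-1$. The variable $e^{G_\mu}-1-G_\mu$ is nonnegative with mean $D_\mu$, so the probability is at most $D_\mu/(e^{z-1}-z)\le2D_\mu e^{1-z}$.

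By the doubling property, these probabilities sum to at most $Ce^{-z/2}$ over $\mathcal M$. Take $z=C\ln(2k/\delta)$ with $C$ large. A union bound gives an event $\mathcal E_\delta$ of probability at least $1-\delta$ on which $G_\mu\le z-c_1D_\mu$ for all elementary $\phi$ and all $\mu\in\mathcal M$.

*Return to the score.* Let $s=\alpha\phi$ be dominated, and choose a power of two $\mu\in(\alpha/4,\alpha/2]$. Since $d\ge-H$, we have $\mu\in\mathcal M$. The point $H(x_i)+\mu\phi_i$ lies between $H(x_i)$ and $\hat H(x_i)$, so concavity of $\ell_i$ gives
$$\mu\phi_ir_i\le\ell_i(H(x_i)+\mu\phi_i)-\ell_i(H(x_i)).$$
Also $V(\mu\phi)\ge V(s)/16$. Therefore, on $\mathcal E_\delta$,
$$\langle s,r\rangle\le(\alpha/\mu)G_\mu\le4z-2c_1D_\mu\le4z-c_1V(s)/128.\qquad∎$$

### Proof of Corollary 1 (Block Bound)

Suppose $J$ is not $\eta$-fitted. Apply Lemma 1, with $J'=J$ in case (a). The resulting vector $s$ is a sum of at most three dominated strips with disjoint supports, and $V(s)\ge(C_1/6)\ln(2k/\delta)$. Lemma 2 gives
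$$0\le\langle s,r\rangle\le3C_0\ln(2k/\delta)-c_0V(s),$$
which is impossible if $C_1>18C_0/c_0$. ∎

## EC.2. Proofs for Section 4

### Proof of Proposition 1 (Knotwise Error)

Work on $\mathcal E_{\delta/2}$ and put $\Lambda=\ln(4k/\delta)$. Fix $i$ with $\varepsilon_i=|\hat F(x_i)-p_i|>0$. Since $t\mapsto1-e^{-t}$ is 1-Lipschitz on $[0,\infty)$, we have $|d(x_i)|\ge\varepsilon_i$.

Apply Lemma 1 to $J=\{x_i\}$ with $\eta=\varepsilon_i$. Setting coordinate $i$ of the resulting vector to zero leaves at most two dominated strips. Lemma 2 thus gives $s_ir_i\ge-2C_0\Lambda$. Here $s_i$ has the sign of $d(x_i)$ and $|s_i|\ge\varepsilon_i$. Because $\hat F(x_i)r_i=y_i-n_i\hat F(x_i)$, it follows that
$$\operatorname{sign}(d(x_i))\Big(\hat F(x_i)-\frac{y_i}{n_i}\Big)\le\frac{2C_0\Lambda}{n_i\varepsilon_i}.$$
Hence $\varepsilon_i\le|y_i/n_i-p_i|+2C_0\Lambda/(n_i\varepsilon_i)$, which implies
$$\varepsilon_i\le|y_i/n_i-p_i|+\sqrt{2C_0\Lambda/n_i}.$$
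By Hoeffding's inequality, with probability at least $1-\delta/2$ the first term is at most $\sqrt{\Lambda/(2n_i)}$ for all $i$. ∎

### Proof of Lemma 3 (From Blocks to Points)

Within the window, any chord of $H$ exceeds $H$ by at most $\Gamma(W_h(x))\le\eta$. Since $\hat H$ is convex, all $z_1,z_2$ in the window and $\theta\in[0,1]$ satisfy
$$d(\theta z_1+(1-\theta)z_2)\le\theta d(z_1)+(1-\theta)d(z_2)+\eta.\tag{EC.1}$$

Choose knots with $d<\eta$ in cells $\iota-1$ and $\iota+1$. If $\iota=0$, use the point $0$, where $d=0$, in place of the first. These points bracket $x$, so (EC.1) gives $d(x)\le2\eta$.

Next, choose $z$ in cell $\iota+1$ with $d(z)>-\eta$, and $z'$ in cell $\iota+3$ with $d(z')<\eta$. Then $z=\theta x+(1-\theta)z'$ with $\theta\ge1/3$. By (EC.1), $-\eta\le\theta d(x)+2\eta$, so $d(x)\ge-9\eta$.

Thus $|\hat F(x)-F_0(x)|=S(x)|1-e^{-d(x)}|\le C\eta S(x)$. ∎

### Proof of Lemma 4 (Failure-Rate Regularity)

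Write $\sigma=S(x)$.

*Bound on $\lambda$.* Suppose $\beta\le1$. By convexity of $H$, survival falls by at least $\sigma/2$ between $x$ and $\min\{x+1/\lambda(x),1\}$. Hence $\sigma/2\le L\lambda(x)^{-\beta}$, and $\lambda(x)\le(2L/\sigma)^{1/\beta}\le4A(\sigma)$.

Suppose $\beta>1$. If $f_0(x)\le2b_0$, then $\lambda(x)\le2b_0/\sigma$. Otherwise
$$f_0(x)/2\le f_0(x)-f_0(1)\le L(1-x)^{\beta-1},$$
so $t=(f_0(x)/(2L))^{1/(\beta-1)}$ is at most $1-x$. On $[x,x+t]$ we have $f_0\ge f_0(x)/2$, and therefore $\sigma\ge tf_0(x)/2$. Rearranging gives $\lambda(x)\le2(L/\sigma)^{1/\beta}$.

*Bound on the curvature.* Write $A=A(\sigma)$. Wherever $S\ge\sigma/2$, we have $\lambda\le4A(\sigma/2)\le16A$. Survival therefore stays at least $\sigma/2$ up to $x+(\ln2)/(16A)$. For small $c$, this range covers the window $[a,b]=W_h(x)$, and $H(b)-H(a)\le80hA\le1$. Also $Lh^\beta/\sigma\le1$.

If $\beta\le1$, then
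$$\sigma\Gamma([a,b])\le C\sigma hA=C\sigma(Lh^\beta/\sigma)^{1/\beta}\le CLh^\beta.$$
If $\beta>1$, then
$$\lambda(b)-\lambda(a)=\frac{f_0(b)-f_0(a)}{S(b)}+\lambda(a)\big(e^{H(b)-H(a)}-1\big)\le C\Big(\frac{Lh^{\beta-1}}{\sigma}+hA^2\Big).$$
Multiply by $\sigma(b-a)\le5\sigma h$ and use $(Lh^\beta/\sigma)^{2/\beta}\le Lh^\beta/\sigma$. ∎

### Proof of Theorem 1 (Arbitrary Designs)

We use the following reduction here and in the next proof. To show $\|\hat F-F_0\|\le C\varepsilon$, we may assume $\varepsilon<1/2$. By monotonicity of both cdfs, it then suffices to bound the error on
$$\mathcal X_\varepsilon=\{x:\varepsilon\le F_0(x)\le1-\varepsilon\},$$
at an additional cost of at most $\varepsilon$.

Work on $\mathcal E_\delta$ and put $\Lambda=\ln(2k/\delta)$. Fix $h\in[\Delta,1)$, and let
$$\varepsilon=K\big(\sqrt{\Lambda/m(h)}+Lh^\beta+b_0h\big)$$
for a large absolute constant $K$. For $x\in\mathcal X_\varepsilon$, put $\sigma=S(x)\ge\varepsilon$ and $\eta=\varepsilon/\sigma\le1$.

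Since $hA(\sigma)\le K^{-1}+K^{-1/2}$, Lemma 4 applies. It gives $\sigma\Gamma(W_h(x))\le C(Lh^\beta+b_0h)\le\varepsilon$, so $\Gamma(W_h(x))\le\eta$. Every test cell $J$ satisfies
$$n_J\eta^2\min_{x_i\in J}\frac{S_i}{p_i+\eta}\ge\frac{m(h)\varepsilon^2}{4\sigma}\ge\frac{K^2\Lambda}{4}.$$
By Corollary 1, the test cells are $\eta$-fitted. Lemma 3 gives $|\hat F(x)-F_0(x)|\le C\varepsilon$. ∎

### Proof of Theorem 2 (Sharp Error Bound)

In this proof, $c$ and $C$ may depend on $\beta$ and $L$, but not on the large constant $K$. The bound in expectation follows by integrating the tail bounds and using $k\le N$.

**Case $1<\beta\le2$.** Work on $\mathcal E_\delta$. Put
$$\Lambda=\ln(2k/\delta),\qquad h_*=(\Lambda/N)^{1/(2\beta+1)},\qquad\varepsilon=K(h_*^\beta+\Delta^\beta+b_0\Delta),$$
and assume $\varepsilon<1/2$, so that $h_*\le K^{-1/2}$. For $x\in\mathcal X_\varepsilon$, let $\sigma=S(x)$, $\eta=\varepsilon/\sigma$, and $h=\max\{\Delta,\sigma h_*\}$.

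We have $h^\beta\le\varepsilon/K\le\sigma/K$ and $b_0h/\sigma\le K^{-1}+b_0h_*$. For large $K$, Lemma 4 therefore applies and gives
$$\sigma\Gamma(W_h(x))\le C\big(h^\beta+b_0^2\Delta^2/\sigma+h_*^2\big)\le C\varepsilon/K\le\varepsilon.$$
Each test cell $J$ has $n_J\ge n\lfloor h/\Delta\rfloor\ge Nh/2$. Hence
$$n_J\eta^2\min_{x_i\in J}\frac{S_i}{p_i+\eta}\ge\frac{Nh\varepsilon^2}{8\sigma}\ge\frac{Nh_*\varepsilon^2}{8}\ge\frac{K^2\Lambda}{8}.$$
Corollary 1 and Lemma 3 complete this case.

**Case $1/2<\beta\le1$.** Work on $\mathcal E_{\delta/2}$. Put
$$v=\ln(2/\delta),\qquad\Lambda=\ln(2k)+v,\qquad\kappa=2-1/\beta\in(0,1],\qquad\varepsilon=K\big((v/N)^{1/3}+\Delta^\beta\big),$$
and assume $\varepsilon<1/2$, so that $v\le N$.

*Step 1: A neighborhood with comparable probabilities.* A point $x\in\mathcal X_\varepsilon$ has *level* $j\ge0$ if $\sigma_j/2<S(x)\le\sigma_j$, where $\sigma_j=2^{-j}$. Define
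$$\eta_j=\frac{\varepsilon}{\sigma_j},\qquad A_j=4A(\sigma_j/4)=4\Big(\frac{4L}{\sigma_j}\Big)^{1/\beta},\qquad h_j=\frac{\eta_j}{32A_j}.$$
Fix $x$ of level $j$, and write $\sigma=\sigma_j$, $\eta=\eta_j$, and $p=F_0(x)$. Then $\eta\le1$. Also $\eta\le2p$, because $p\ge\varepsilon$ if $j=0$ and $p\ge1/2$ otherwise.

Let $R=p/(2A_j)$ and $U=[x-R,x+R]$. By Lemma 4, $\lambda\le A_j$ wherever $S\ge\sigma/4$. Since $H(x)\ge p$ and $p/2<\ln2$, it follows that $U\subset(0,1)$ and $|H-H(x)|\le p/2$ on $U$. Thus
$$\sigma/4\le S\le2\sigma\quad\text{and}\quad p/2\le F_0\le3p/2\qquad\text{on }U.\tag{EC.2}$$
Using $\sigma\ge\varepsilon$, we also have
$$\frac{NR\sigma\eta^2}{p}=cN\varepsilon^2\sigma^{1/\beta-1}\ge cN\varepsilon^{3-\kappa}\ge cK^2v(N/v)^{\kappa/3}\ge cK^2\Lambda.\tag{EC.3}$$
The last step holds because $v(N/v)^{\kappa/3}\ge\max\{v,(\ln2)N^{\kappa/3}\}$, $\kappa>0$, and $k\le N$.

*Step 2: Choice of width.* Let $h=h(x)$ be the largest element of $\{2\Delta,4\Delta,8\Delta,\dots\}$ such that
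$$h\le R/8\qquad\text{and}\qquad\Gamma(W_h(x))\le\eta.$$
Both conditions hold for every width at most $h_j$, since $\eta\le2p$ and $5h_jA_j\le\eta$. Moreover, $h_j\ge c\varepsilon^{1/\beta}\ge cK\Delta\ge2\Delta$. Hence $h$ exists and $h\ge h_j/2$.

Each test cell lies in $[x-R/2,x+R/2]$. It contains an even number $m=h/\Delta$ of knots and $nm\ge Nh$ observations.

If $h>R/16$, then (EC.2), (EC.3), and Corollary 1 show that all test cells of $x$ are $\eta$-fitted. Otherwise, call $x$ *curved*. For a curved point, $2h\le R/8$, so maximality of $h$ gives
$$W_{2h}(x)\subseteq U\qquad\text{and}\qquad\Gamma(W_{2h}(x))>\eta.\tag{EC.4}$$

*Step 3: A poorly fitted cell forces a large partial sum.* Suppose a test cell $J$ of $x$ is not $\eta$-fitted. Then there is a dominated strip $s$, affine on a block $I$ and zero elsewhere, such that
$$\langle s,r\rangle\ge0,\qquad|I\cap J|\ge m/6,\qquad\max_{x_i\in I\cap J}|s_i|\ge\eta.$$
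This is immediate in case (b) of Lemma 1. In case (a), take $J'$ to be the two middle knots of $J$, split the vector between them, and keep a half whose inner product with $r$ is nonnegative.

We will use the following fact twice. An affine function on equally spaced points has modulus at least half its maximum modulus on at least a quarter of the points.

If $I\not\subseteq U$, then $I\cap U$ contains at least $R/(2\Delta)$ knots. The fact and (EC.2) give $V(s)\ge cNR\sigma\eta^2/p$. By (EC.3), this contradicts Lemma 2 for large $K$. Therefore $I\subseteq U$.

Scale $s$ down so that $\max_i|s_i|=\eta$. On $I$, define
$$Q_i=p_i+\sigma s_i/16,\qquad w_i=s_i/Q_i.$$
Domination gives $|\hat F(x_i)-p_i|\ge S_i|s_i|/2$, so $Q_i$ lies between $p_i$ and $\hat F(x_i)$. Writing $\xi_i=y_i-np_i$, we obtain
$$s_ir_i\le s_i\Big(\frac{y_i}{Q_i}-n\Big)=w_i\xi_i-\frac{n\sigma s_i^2}{16Q_i}.$$

By (EC.2) and $\eta\le2p$, the values $Q_i$ lie in $[3p/8,13p/8]$. Since $p_i$ and $s_i$ are each monotone on $I$, the total variation of $Q$ is at most $2p$. The maximum modulus and total variation of $w$ are thus at most $C\eta/p$. Let $\xi(B)=\sum_{x_i\in B}\xi_i$. Summation by parts and the fact above yield
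$$0\le\langle s,r\rangle\le\frac{C\eta}{p}\max_{I'}|\xi(I')|-\frac{cn\sigma\eta^2|I|}{p},$$
where $I'$ ranges over blocks within $I$. Hence $|\xi(I')|\ge cn\sigma\eta|I|$ for some $I'$.

Call a block *anchored* if it begins at the first knot of $J$ or ends just before that knot. The quantity $\xi(I')$ is a sum or difference of at most two sums over anchored blocks $B\subseteq I\cup J$. Each such block has $|B|+m\le13|I|$. Consequently, for a constant $c_2\in(0,1]$, the following event occurs:
$$\mathcal B(J,j)=\Big\{|\xi(B)|\ge c_2n\sigma_j\eta_j(|B|+m)\text{ for some anchored block }B\text{ on which }S\le2\sigma_j\Big\}.$$
This event depends on $x$ only through $J$ and $j$.

*Step 4: Probability of that event.* If $|\theta|\le1$ and $S_i\le2\sigma$, then $\mathbb Ee^{\theta\xi_i}\le e^{2\theta^2n\sigma}$. As an anchored block $B$ grows in either direction within $\{S\le2\sigma\}$, the process $\exp(\theta\xi(B)-2\theta^2n\sigma|B|)$ is therefore a nonnegative supermartingale starting at one.

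Take $\theta=\pm c_2\eta/2$. On $\mathcal B(J,j)$, one of these four processes reaches $\exp(c_2^2nm\sigma\eta^2/2)$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb P(\mathcal B(J,j))\le4\exp(-cNh\sigma_j\eta_j^2)\le4\exp\big(-cK^3v\,2^{j\kappa}h/h_j\big),\tag{EC.5}$$
where we used $h_j\sigma_j\eta_j^2=c\varepsilon^3\sigma_j^{-\kappa}$.

*Step 5: Counting cells.* Fix a level $j$ and a width $h$, and consider all curved points with this level and width. By (EC.4), $\lambda$ increases by more than $\eta_j/(10h)$ across each of their windows $W_{2h}(x)$. On these windows $0\le\lambda\le A_j$. Windows whose indices $\lfloor x/(2h)\rfloor$ are distinct but agree modulo five have disjoint interiors.

There are thus at most $50hA_j/\eta_j\le2h/h_j$ such windows. Each accounts for at most six test cells of width $h$, and this collection of cells is deterministic. By (EC.5), the probability that any of the associated events occurs, over all levels and widths, is at most
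$$\sum_{j\ge0}\sum_t48\,t\exp(-cK^3v\,2^{j\kappa}t).$$
For each $j$, the ratio $t=h/h_j$ runs through a geometric sequence with ratio two whose first term is at least $1/2$. Since $\kappa>0$ and $v\ge\ln2$, the sum is at most $e^{-v}=\delta/2$ for large $K$.

With probability at least $1-\delta$, every test cell of every $x\in\mathcal X_\varepsilon$ is therefore $\eta_j$-fitted, where $j$ is the level of $x$. Lemma 3 then gives $|\hat F(x)-F_0(x)|\le C\eta_j\sigma_j=C\varepsilon$. ∎

### Proof of Theorem 3 (Lower Bounds)

Since $\mathcal F(1,3)\subseteq\mathcal F(\beta,3)$ for $\beta<1$, we may assume $\beta\in[1,2]$. Constants may depend on $\beta$.

*Choice of cells.* For parts (a) and (c), put
$$h_*=\rho_N^{1/\beta}\le1,\qquad M=\lceil h_*^{1-\beta}\rceil,\qquad T=\lceil h_*^{\beta-2}\rceil,\qquad h=\frac{1}{4MT}.$$
Then $h_*/16\le h\le h_*$, and
$$Mh^{\beta-1}\le2,\qquad Nh^{2\beta+1}\le C\ln(eM).\tag{EC.6}$$
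For the second inequality, note that $Nh_*^3=1$ when $\beta=1$. When $\beta>1$, we have $Nh_*^{2\beta+1}=\ln(eN)$ and $M\ge(N/\ln(eN))^{(\beta-1)/(2\beta+1)}$.

Divide $[1/4,1/2]$ into $MT$ cells of length $h$, and group them by index modulo $T$. Under an offline design, the interiors of the $M$ cells in some group receive at most $N/T$ observations. Select this group and denote its cells by $(a_j,a_j+h)$. When $\beta=2$ we have $T=1$, so the same bound holds for every sequential design.

For part (b), instead take $M=1$, $T=k+1$, and $h=1/(4T)$, and select a cell with no knot in its interior. The first inequality in (EC.6) still holds.

*Construction of the distributions.* Fix a continuous function $\psi:\mathbb R\to[0,1]$ and a $C^2$ function $\varphi$, both zero outside $(0,1)$, with $|\varphi''|\le\psi$ and $\varphi(1/2)>0$. For $\omega\in\{0,1\}^M$ and a small constant $\gamma>0$, define $g_\omega$ by $g_\omega(0)=g_\omega'(0)=0$ and
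$$g_\omega''(x)=\gamma h^{\beta-2}\sum_{j=1}^M(\psi+\omega_j\varphi'')\Big(\frac{x-a_j}{h}\Big).$$
Let $F_\omega(x)=1-(1-x)^2e^{-g_\omega(x)}$. The function $g_\omega$ is convex and nondecreasing, so $F_\omega$ is an IFR cdf with full support. Its density is
$$f_\omega(x)=\big(2(1-x)+(1-x)^2g_\omega'(x)\big)e^{-g_\omega(x)},$$
which vanishes at $1$.

By (EC.6), both $g_\omega$ and $g_\omega'$ lie in $[0,4\gamma]$. An interval of length $t\le1$ meets at most $4Mt+2$ selected cells. Across it, $g_\omega'$ changes by at most
$$2\gamma h^{\beta-2}\min\{t,(4Mt+2)h\}\le20\gamma t^{\beta-1}.$$
Thus $f_\omega\le2+C\gamma$, and for $\beta>1$ the Hölder constant of $f_\omega$ is at most $2+C\gamma$. For small $\gamma$, every $F_\omega$ belongs to $\mathcal F(\beta,3)$ and has $b_0=0$.

The bit $\omega_j$ affects $F_\omega$ only inside cell $j$. Flipping it changes $F_\omega$ by at most $C\gamma h^\beta$ there, and by at least $c\gamma h^\beta$ at the midpoint. An estimate with error below $c\gamma h^\beta/2$ therefore determines $\omega$. On $[1/4,1/2]$, all $F_\omega$ are bounded away from zero and one. An observation in cell $j$ thus has Kullback–Leibler divergence at most $C\gamma^2h^{2\beta}$ between the two values of $\omega_j$.

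*Recovering all the bits.* Draw $\omega$ uniformly. Let $Z_j$ be the log-likelihood ratio of $\omega_j=1$ against $\omega_j=0$ from the responses in cell $j$. The rule for choosing thresholds does not depend on $\omega$. Even under a sequential design, the posterior therefore makes the bits independent, with log-odds $Z_j$. In particular,
$$\mathbb E[(2\omega_j-1)Z_j\mid\text{data}]=Z_j\tanh(Z_j/2)\ge|Z_j|-1.$$
Summing the conditional divergences of the individual observations gives
$$\sum_j\mathbb E[(2\omega_j-1)Z_j]\le C\gamma^2h^{2\beta}N/T.$$
Let $\bar Z=M^{-1}\sum_j|Z_j|$. By (EC.6), for small $\gamma$,
$$\mathbb E\bar Z\le1+C\gamma^2Nh^{2\beta+1}\le1+\tfrac14\ln(eM).$$
In part (b), $\bar Z=0$, so the final bound holds there too.

By Markov's inequality, $\bar Z\le2+\frac12\ln(eM)$ with probability at least $1/2$. On this event, convexity of $z\mapsto\ln(1+e^{-z})$ shows that the largest posterior probability of any $\omega$ is
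$$\prod_j(1+e^{-|Z_j|})^{-1}\le(1+e^{-\bar Z})^{-M}\le(1+Me^{-\bar Z})^{-1}\le(1+e^{-5/2})^{-1}.$$
Every rule for recovering $\omega$ thus fails with probability bounded below by an absolute constant. Hence $\max_\omega\mathbb E_\omega\|\tilde F-F_\omega\|\ge ch^\beta$. Finally, $h^\beta\ge c\rho_N$ in parts (a) and (c), and $h^\beta\ge ck^{-\beta}$ in part (b). ∎
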